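\documentclass[11pt,reqno]{amsart}

\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[colorlinks=true]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\M}{\mathcal M}
\newcommand{\1}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\rc}{\mathrm{rc}}
\newcommand{\Unif}{\operatorname{Unif}}

\title[Forward-start options away from the money]
{The lowest price of a forward-start option away from the money,
for normal and lognormal marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We minimize $\E[(g(X)-Y)_+]$ over martingale couplings of two laws on the
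line, where $g$ is smooth and increasing and $g(x)<x$. For $g(x)=Kx$ or
$g(x)=x-k$, the minimum is the model-independent lower bound for a
forward-start option, which Hobson and Klimmek found at the money. We assume
that the laws have densities satisfying their dispersion condition and two
further shape conditions. Then either the right-curtain coupling has zero
cost, or an optimizer is determined by one scalar differential equation and
by equations for mass and mean. It violates $Y\geq g(X)$ on a single interval
of sources, where it has three branches. We also describe all optimizers and
construct an optimal subhedge. The conditions are verified for all pairs of
distinct normal laws, and of distinct lognormal laws, with a common mean.
Combined with a symmetry, this gives the lower bound for Bachelier and
Black--Scholes marginals at every strike away from the money. In the
lognormal case the same couplings minimize the price of $(K-Y/X)_+$.
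\end{abstract}

\maketitle

\section{Introduction}\label{sec:introduction}

This paper concerns the minimization
\[
 \inf\E[(g(X)-Y)_+],\qquad X\sim\mu,\quad Y\sim\nu,\quad \E[Y\mid X]=X,
\]
where $g$ is increasing and $g(x)<x$. The cost is the amount by which the
constraint $Y\geq g(X)$ is violated. We solve the problem under three
conditions on $g$ and the densities, labelled (H1)--(H3) below. They hold for
normal laws with $g(x)=x-k$ and for lognormal laws with $g(x)=Kx$, for all
$k>0$ and $0<K<1$.

Suppose that the constraint cannot be met. The optimizer is then described
by source values $s_1<s_2$ and decreasing maps $D,U$. Above $s_2$ it is the
right-curtain coupling, which respects the constraint there. A source
$x<s_1$ is split between $g(x)$ and a point $U(x)$ in the right tail of
$\nu$. These sources fill only part of the left tail. The remainder is filled
by the sources in $(s_1,s_2)$, each of which is sent to three points
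$D(x)<g(x)<U(x)$. Only the branch $D$ has positive cost.

Theorem~\ref{thm:main} states this result, and Theorem~\ref{thm:gaussian}
applies it to normal and lognormal laws. The point $s_2$ is the last crossing
of $g$ by the lower right-curtain map. Below $s_1$, the map $U$ solves a
differential equation started at the left end of the support
(Lemma~\ref{lem:ode}). The point $s_1$ is the first source whose lower branch
would exhaust the target density at $g(x)$. The main difficulty is to show
that no further switch occurs before $s_2$. We reduce this to the shape of one
explicit function $\Lambda$ (Proposition~\ref{prop:middle}). For normal and
lognormal laws, a monotonicity formula gives the required shape for all
parameter values.

Optimality follows from an inequality
\[
 (g(x)-y)_+\geq\phi(x)+\psi(y)+\theta(x)(y-x)
\]
whose equality set we determine (Proposition~\ref{prop:dual}). On
$(s_1,s_2)$ the function $\theta$ is an explicit integral. Below $s_1$, the
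target $g(x)$ is reached both from $x$ and from a source in $(s_1,s_2)$. This
forces a Volterra equation for $\theta'$, and we show that its solution keeps
its sign.

In financial terms, $X$ and $Y$ are forward prices at two dates whose laws
are implied by vanilla options. The payoffs $(KX-Y)_+$ and $(K-Y/X)_+$ are the
forward-start puts of type~II and type~I; calls and straddles reduce to them
by parity. The minimum is the lowest price over all calibrated martingale
models, and $(\phi,\psi,\theta)$ is a semi-static subhedge. The lognormal
case is that of a flat implied volatility smile at each date.

Forward-start options are a founding example of martingale optimal transport.
At the money, that is, for $g(x)=x$, Hobson and Neuberger
\cite{HobsonNeuberger} characterized the upper bound. Hobson and Klimmek
\cite{HobsonKlimmek} found the lower bound under a dispersion assumption, and
Campi, Laachir and Martini \cite{CampiLaachirMartini} carried it over to
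type~I by a change of numeraire. For other strikes, the bounds were computed
by linear programming in \cite{BHLP,Badikov}. The latter paper notes that the
optimal plans are known only at the money, and finds numerically that they are
more intricate elsewhere. We know of no later solution. The argument of
\cite{HobsonKlimmek} starts by leaving $\mu\wedge\nu$ in place, a reduction
that fails for $g(x)<x$. Our middle regime is modelled on their three-point
coupling, and our formula for $\theta$ on $(s_1,s_2)$ is a weighted form of
theirs. The curtain couplings are due to Beiglb\"ock and Juillet
\cite{BeiglbockJuillet}; see \cite{HLT,HobsonNorgilas} for their form under
the dispersion assumption.

Martingale transport with a domain constraint was studied in \cite{BZZ}.
Bayraktar and Zhang \cite{BZ} solved a problem with the constraint
$Y\geq X-k$ between $\Unif[-1,1]$ and $\Unif[-2,2]$ in its feasible range
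$k\geq1$. We ask what is optimal when such a constraint is infeasible, and we
borrow three devices from that work: a lower branch on the boundary with an
upper branch given by a differential equation, the subtraction of this
transport from the marginals, and a Volterra equation for the dual functions.
Here the upper branch decreases, and the end of the boundary regime is a free
boundary. For their marginals we obtain a closed formula on the complementary
range $0<k<1$.

The hypotheses and results are in Section~\ref{sec:problem}.
Sections~\ref{sec:construction} and~\ref{sec:optimality} prove the main
theorem, Section~\ref{sec:examples} treats the examples, and
Section~\ref{sec:conclusion} lists the regimes and the limits of the result.

\section{The problem and main results}\label{sec:problem}

Let $J=(x_-,x_+)\subset I=(y_-,y_+)$ be open intervals, possibly unbounded.
The probability laws $\mu,\nu$ have finite first moments and the same mean.
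Their densities $m,n$ are positive and continuous on $J,I$, respectively, and
vanish elsewhere. We write $F_\mu,F_\nu$ for the distribution functions,
$\M(\mu,\nu)$ for the set of martingale couplings, and $\pi_x$ for the
conditional laws of a coupling $\pi$. The function $g\in C^1(I)$ satisfies
\[
 g'>0,\qquad g(x)<x,\qquad g(J)\subset I,\qquad g\in L^1(\mu).
\]

To treat both types of option together, call $\omega\in C^1(I)$ a
\emph{weight} if
\begin{equation}\label{eq:weight}
 \omega>0,\qquad \omega'\leq0,\qquad
 \dot c(x,y):=\partial_x\bigl[\omega(x)(g(x)-y)\bigr]>0
 \quad\text{on }I\times I.
\end{equation}
The constant $1$ is always a weight. If $I=(0,\infty)$ and $g(x)=Kx$, then so
is $x^{-\gamma}$ for $0\leq\gamma\leq1$. Set
\begin{equation}\label{eq:primal}
 c(x,y):=\omega(x)(g(x)-y)_+,\qquad
 V(\omega):=\inf_{\pi\in\M(\mu,\nu)}\int c\dd\pi .
\end{equation}

The first hypothesis is the dispersion assumption of \cite{HobsonKlimmek}, in
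its form for densities. The second is a similar condition for the laws of
$g(X)$ and $Y$. It involves the ratio
\[
 r(x):=\frac{n(g(x))g'(x)}{m(x)},\qquad x\in J.
\]
\begin{enumerate}[label=\textup{(H\arabic*)},leftmargin=3em]
\item There are $a<b$ in $I$ such that $m>n$ on $(a,b)$ and $m<n$ on
      $I\setminus[a,b]$.
\item The set $\{x\in J:r(x)<1\}$ is an interval $(x_0,x_3)$.
\end{enumerate}
Put $\tilde\nu:=(\nu-\mu)|_{(b,\infty)}$ and $T(y):=\tilde\nu((y,\infty))$
for $y\in\R$. On $(x_0,x_3)$ define
\begin{equation}\label{eq:Lambda}
 v(x):=\frac{x-r(x)g(x)}{1-r(x)}>x,\qquad
 \Lambda(x):=T(v(x))+F_\nu(g(x))-F_\mu(x).
\end{equation}
A source $x$ that supplies the whole target density at $g(x)$ spends the
fraction $r(x)$ of its mass there, and the rest must have mean $v(x)$.
\begin{enumerate}[label=\textup{(H\arabic*)},leftmargin=3em,start=3]
\item There are $x_0\leq x_1\leq x_2\leq x_3$ such that $\Lambda$ is strictly
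      decreasing on $(x_0,x_1)$, strictly increasing on $(x_1,x_2)$, and
      strictly decreasing on $(x_2,x_3)$. If $x_0=x_-$, then $x_1=x_0$.
\end{enumerate}
All three conditions can be read from $m,n,g$ without solving any equation.
Condition (H3) is automatic if $v$ is nondecreasing, since $\Lambda$ then
decreases strictly.

For $d<x<u$, let $\chi(d,x,u)$ be the law on $\{d,u\}$ with mean $x$. The
right-curtain maps $D_\rc,U_\rc$ are recalled in
Proposition~\ref{prop:curtain}.

\begin{theorem}[The optimal coupling]\label{thm:main}
Assume \textup{(H1)--(H3)}. If $D_\rc\geq g$ on $(x_-,b)$, then the
right-curtain coupling has zero cost. Otherwise there are points
$x_-\leq s_1<s_2<b<t<y_+$ and decreasing homeomorphisms
\[
 U:(x_-,s_2)\to(t,y_+),\qquad D:(s_1,s_2)\to(y_-,g(s_1)),
\]
given by \eqref{eq:s2}, \eqref{eq:ode}, \eqref{eq:s1} and
\eqref{eq:middle}, such that
\begin{equation}\label{eq:coupling}
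 \pi^*_x:=
 \begin{cases}
  \chi(g(x),x,U(x)),&x<s_1,\\
  r(x)\delta_{g(x)}+(1-r(x))\chi(D(x),v(x),U(x)),&s_1<x<s_2,\\
  \chi(D_\rc(x),x,U_\rc(x)),&s_2<x<b,\\
  \delta_x,&x>b,
 \end{cases}
\end{equation}
defines a coupling $\pi^*\in\M(\mu,\nu)$. For every weight $\omega$, the
following hold.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.4em]
\item The coupling $\pi^*$ minimizes \eqref{eq:primal}, and
\begin{equation}\label{eq:value}
 V(\omega)=\int_{s_1}^{s_2}\omega\,\frac{(g-D)(U-v)}{U-D}\,(1-r)\,m\dd x>0.
\end{equation}
\item A coupling $\pi\in\M(\mu,\nu)$ is a minimizer if and only if, for
      $\mu$-almost every $x$, one has $\pi_x=\pi^*_x$ when $x\notin(s_2,t)$
      and $\pi_x([g(x),\infty))=1$ when $x\in(s_2,t)$.
\item There are $\phi\in L^1(\mu)$, a Lipschitz $\psi$ and a bounded $\theta$
      such that $c(x,y)\geq\phi(x)+\psi(y)+\theta(x)(y-x)$ on $J\times I$ and
      $V(\omega)=\mu(\phi)+\nu(\psi)$.
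\end{enumerate}
\end{theorem}

In particular, the set of minimizers does not depend on the weight.

\begin{theorem}[Normal and lognormal laws]\label{thm:gaussian}
Let $0<\sigma_1<\sigma_2$, and consider either of the following cases.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=2.4em]
\item $X\sim N(0,\sigma_1^2)$, $Y\sim N(0,\sigma_2^2)$, and $g(x)=x-k$.
\item $\log X\sim N(-\sigma_1^2/2,\sigma_1^2)$,
      $\log Y\sim N(-\sigma_2^2/2,\sigma_2^2)$, and $g(x)=Kx$.
\end{enumerate}
For all $k>0$ and $0<K<1$, conditions \textup{(H1)--(H3)} hold, and the second
alternative of Theorem~\ref{thm:main} occurs with $s_1>x_-$.

Let $V^{\mathrm N}(k)$ be the minimum of $\E[(X-k-Y)_+]$ in \textup{(a)}. For
$0\leq\gamma\leq1$, let $V_\gamma^{\mathrm L}(K)$ be the minimum of
$\E[X^{-\gamma}(KX-Y)_+]$ in \textup{(b)}. For $k<0$ and $K>1$,
\begin{equation}\label{eq:symmetry}
 V^{\mathrm N}(k)=-k+V^{\mathrm N}(-k),\qquad
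 V^{\mathrm L}_\gamma(K)=(K-1)\,\E[X^{1-\gamma}]
                        +K\,V^{\mathrm L}_{1-\gamma}(1/K).
\end{equation}
The minimizers for $k<0$ are the laws of $(-X,-Y)$ under the minimizers for
$-k$. Those for $K>1$ are the laws of $(1/X,1/Y)$ under $Y\dd\pi$, where
$\pi$ is a minimizer for $1/K$.
\end{theorem}

A general common mean is obtained by translation or scaling. For $k=0$, and
for $K=1$ with $\gamma\in\{0,1\}$, see
\cite{HobsonKlimmek,CampiLaachirMartini}.

\subsection{The right-curtain coupling and the case of zero cost}

Twice we shall have to solve a pair of equations for mass and mean. The next
lemma does this in mass coordinates.

\begin{lemma}[Two-point splitting]\label{lem:split}
Let $M,N>0$. Let $d,u,\ell$ be continuous integrable functions on $(0,M)$,
$(0,N)$, $(0,M+N)$, respectively, with $d(\alpha)<u(\beta)$ for all
$\alpha,\beta$. On $[0,M]\times[0,N]$ put
\[
 \Phi(\alpha,\beta):=\int_0^\alpha d+\int_0^\beta u-\int_0^{\alpha+\beta}\ell .
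\]
Suppose that, apart from the corners $(0,0)$ and $(M,N)$,
\begin{equation}\label{eq:sides}
 \Phi>0\ \text{ if }\alpha=0\text{ or }\beta=N,\qquad
 \Phi<0\ \text{ if }\beta=0\text{ or }\alpha=M.
\end{equation}
Then, for each $w\in(0,M+N)$, the function $\Phi$ has exactly one zero
$(\alpha(w),\beta(w))$ with $\alpha+\beta=w$, and it is interior. If
$d<\ell<u$ at all these zeros, then $\alpha(\cdot),\beta(\cdot)$ are
increasing $C^1$ bijections onto $(0,M),(0,N)$, and
\begin{equation}\label{eq:split}
 \chi\bigl(d(\alpha(w)),\ell(w),u(\beta(w))\bigr)
 =\alpha'(w)\delta_{d(\alpha(w))}+\beta'(w)\delta_{u(\beta(w))}.
\end{equation}
\end{lemma}

\begin{proof}
Along the segment $\alpha+\beta=w$, the derivative of $\Phi$ in $\alpha$ is
$d-u<0$. By \eqref{eq:sides}, $\Phi$ passes from a positive to a negative
value, so it has a unique zero. The implicit function theorem gives
\[
 \alpha'=\frac{u-\ell}{u-d},\qquad \beta'=\frac{\ell-d}{u-d}.
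\]
This proves \eqref{eq:split} and the monotonicity. The limits at $w=0$ and
$w=M+N$ are forced by $\alpha+\beta=w$.
\end{proof}

The integral of \eqref{eq:split} over $(0,w)$ is the image of Lebesgue measure
on $(0,\alpha(w))$ under $d$ plus the image of Lebesgue measure on
$(0,\beta(w))$ under $u$. This is how we identify target marginals.

The following is the mirror image of a known description of the left-curtain
coupling \cite{HLT,HobsonNorgilas}. We include a proof because our densities
may jump at the ends of their supports.

\begin{proposition}[The right-curtain coupling]\label{prop:curtain}
Assume \textup{(H1)}. There are an increasing $C^1$ bijection
$D_\rc:(x_-,b)\to(y_-,b)$ with $D_\rc(x)<x$ and a decreasing homeomorphism
$U_\rc:(x_-,b)\to(b,y_+)$ with the following property. For every
$s\in(x_-,b)$, the kernel $\chi(D_\rc(x),x,U_\rc(x))$ sends $\mu|_{(s,b)}$ to
$\nu|_{(D_\rc(s),b)}+\tilde\nu|_{(b,U_\rc(s))}$. Moreover,
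\begin{equation}\label{eq:rc-density}
 n(D_\rc(x))D_\rc'(x)=m(x)\frac{U_\rc(x)-x}{U_\rc(x)-D_\rc(x)}.
\end{equation}
Extended by $\delta_x$ for $x\geq b$, this kernel defines an element of
$\M(\mu,\nu)$.
\end{proposition}

\begin{proof}
Take $M=F_\nu(b)$ and $N=T(b)$, so that $M+N=F_\mu(b)$. Define $d,u,\ell$ by
\[
 \nu((d(\alpha),b))=\alpha,\qquad \tilde\nu((b,u(\beta)))=\beta,\qquad
 \mu((\ell(w),b))=w.
\]
Equality of the means gives $\Phi(M,N)=0$. Since
$\partial_\beta\Phi=u-\ell>0$, condition \eqref{eq:sides} holds on the sides
$\alpha=0$ and $\alpha=M$.

By (H1), $F:=F_\nu-F_\mu$ is positive on $(y_-,a]$ and decreases strictly on
$[a,b]$ to $-N$. For $x=\ell(\alpha+\beta)$,
\[
 F_\nu(d(\alpha))-F_\nu(x)=\beta-N-F(x),
\]
and $\partial_\alpha\Phi=d(\alpha)-x$ has the same sign. The point $x$
decreases with $\alpha$. Hence $\partial_\alpha\Phi(\cdot,\beta)$ is first
positive and then negative, where either phase may be absent. For $\beta=0$
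it is negative throughout. This gives \eqref{eq:sides} on the other two sides.
Since $\Phi(0,\beta)>0$, an interior zero lies in the negative phase, where
$d<\ell$. Apply Lemma~\ref{lem:split} with $w=\mu((x,b))$, and put
$D_\rc(x)=d(\alpha(w))$ and $U_\rc(x)=u(\beta(w))$.
\end{proof}

If $D_\rc\geq g$, this coupling satisfies $Y\geq g(X)$, which proves the first
assertion of Theorem~\ref{thm:main}. In Sections~\ref{sec:construction}
and~\ref{sec:optimality} we assume (H1)--(H3) and that $D_\rc(x)<g(x)$ for
some $x$.

\section{Construction of the coupling}\label{sec:construction}

We first assign the highest sources, then the lowest ones, and finally couple
what is left.

\subsection{Transport from the sources above $s_2$}

Set
\begin{equation}\label{eq:s2}
 s_2:=\sup\{x\in(x_-,b):D_\rc(x)<g(x)\},\qquad
 z:=g(s_2),\qquad t:=U_\rc(s_2).
\end{equation}
Since $D_\rc(b-)=b>g(b)$, we have $s_2<b$. Also $D_\rc(s_2)=z$ and
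$D_\rc\geq g$ on $[s_2,b)$, so $D_\rc'(s_2)\geq g'(s_2)$. By
\eqref{eq:rc-density},
\begin{equation}\label{eq:r-s2}
 r(s_2)\leq\frac{t-s_2}{t-z}<1.
\end{equation}
Thus $s_2\in(x_0,x_3)$. The identity
\begin{equation}\label{eq:y-v}
 (1-r(x))(y-v(x))=(y-x)-r(x)(y-g(x))
\end{equation}
shows that $v(s_2)\leq t$.

Above $s_2$ we use the right-curtain kernel. By
Proposition~\ref{prop:curtain}, the unused source and target measures are
\begin{equation}\label{eq:first-residual}
 \mu|_{(x_-,s_2)}\qquad\text{and}\qquad
 \nu|_{(y_-,z)}+\tilde\nu|_{(t,y_+)}.
\end{equation}
They have equal mass and first moment. In particular,
\begin{equation}\label{eq:Lambda-s2}
 F_\mu(s_2)=F_\nu(z)+T(t),\qquad \Lambda(s_2)=T(v(s_2))-T(t)\geq0.
\end{equation}

\subsection{Transport along the boundary and residual measures}

We want to split the lowest sources between $g(x)$ and $U(x)$, filling
$\tilde\nu$ from the top. Formally, this means
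\[
 (n-m)(U(x))\,U'(x)=-m(x)\frac{x-g(x)}{U(x)-g(x)},\qquad U(x_-)=y_+.
\]
The initial condition may be infinite. To remove this singularity, use as a
coordinate the decreasing homeomorphism
\[
 S:[t,y_+]\to[0,S(t)],\qquad S(y):=\int_y^{y_+}(y'-z)\,\tilde\nu(\mathrm dy').
\]

\begin{lemma}[The initial-value problem]\label{lem:ode}
The system
\begin{equation}\label{eq:ode}
 \tau(x)=\int_{x_-}^x m(s)(s-g(s))\frac{U(s)-z}{U(s)-g(s)}\dd s,\qquad
 U=S^{-1}\bigl(\min\{\tau,S(t)\}\bigr),
\end{equation}
has a unique nonnegative solution $\tau$ on $(x_-,s_2]$. Here the fraction is
read as $1$ if $U=\infty$. The map $U$ is continuous, takes values in
$[t,y_+)$, and tends to $y_+$ at $x_-$. As long as $U>t$, it decreases
strictly, and the upper branch of the kernel $\chi(g(s),s,U(s))$,
$s\in(x_-,x)$, has target measure $\tilde\nu|_{(U(x),y_+)}$.
\end{lemma}

\begin{proof}
The fraction equals $1-(z-g(s))/(U-g(s))$. It lies in $(0,1]$, and it is
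continuous and nonincreasing in $\tau$. Take
$\int_{x_-}^x m(s)(s-g(s))\dd s$, which is finite, as the independent
variable. The equation then has a bounded right-hand side on a bounded
interval, and Carath\'eodory's theorem gives a solution. The squared
difference of two solutions is nonincreasing, so the solution is unique. It
is positive and strictly increasing, which gives the assertions on $U$.

Let $\nu'$ be the target measure of the upper branch. While $U>t$, equation
\eqref{eq:ode} says that $(y-z)\nu'(\mathrm dy)$ and
$(y-z)\tilde\nu(\mathrm dy)$ give the same mass to each interval
$(U(x),y_+)$. Hence $\nu'=\tilde\nu$ there.
\end{proof}

The lower branch of this kernel has weight
$p(x):=(U(x)-x)/(U(x)-g(x))\in(0,1)$. Define
\begin{equation}\label{eq:s1}
 s_1:=\inf\{x\in(x_-,s_2]:p(x)\geq r(x)\text{ or }U(x)=t\}.
\end{equation}
The set contains $s_2$, by \eqref{eq:r-s2} and $U\geq t$. We keep the solution
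$U$ only up to $s_1$. If $s_1=x_-$, values at $s_1$ are understood as right
limits, so that $U(s_1)=y_+$. Put
\[
 \bar\nu:=\nu|_{(y_-,g(s_1))}-g_\#\bigl(p\,\mu|_{(x_-,s_1)}\bigr),\qquad
 M:=\bar\nu(\R).
\]
For $x_-<x<s_1$, the density of $\bar\nu$ at $g(x)$ is $m(r-p)/g'>0$. Below
$g(x_-+)$ it is $n$. Thus $\bar\nu$ has positive density on $(y_-,g(s_1))$.
Subtracting the transport from $(x_-,s_1)$ in \eqref{eq:first-residual}
gives, for every affine $f$,
\begin{equation}\label{eq:balance}
 \int_{s_1}^{s_2}\bigl[f(x)-r(x)f(g(x))\bigr]m(x)\dd x
 =\int f\dd\bar\nu+\int_t^{U(s_1)}f\dd\tilde\nu .
\end{equation}

\begin{lemma}[The switching point]\label{lem:switch}
One has $x_1\leq s_1<s_2$, $U(s_1)>t$, and $\Lambda(s_1+)\geq M$.
\end{lemma}

\begin{proof}
Suppose first that $s_1=x_-$. Then $r\leq p<1$ at points arbitrarily close to
$x_-$. Hence $x_0=x_-$, and $x_1=x_-$ by (H3). Since $T\geq0$, we have
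$\Lambda(s_1+)\geq F_\nu(g(s_1))=M$.

Now let $s_1>x_-$. Then $M>0$, and \eqref{eq:balance} with $f=1$ gives
$s_1<s_2$. Put $x'=\max\{s_1,x_0\}$ and $f(y)=y-g(x')$. On $(s_1,s_2)$,
\[
 f(x)-r(x)f(g(x))=x-g(x)+(1-r(x))\bigl(g(x)-g(x')\bigr)>0,
\]
by (H2) and $s_2<x_3$. As $\int f\dd\bar\nu\leq0$, equation
\eqref{eq:balance} forces $U(s_1)>t$. Therefore $r(s_1)=p(s_1)<1$. It follows
that $s_1>x_0$ and, by \eqref{eq:y-v}, that $v(s_1)=U(s_1)$.

For $x\leq s_1$, Lemma~\ref{lem:ode} gives
\[
 \bar\nu((y_-,g(x)))=F_\nu(g(x))-F_\mu(x)+T(U(x)).
\]
In particular $\Lambda(s_1)=M$. For $x_0<x<s_1$ we have $p<r$, hence $U<v$,
and so
\[
 \Lambda(x)\leq\bar\nu((y_-,g(x)))<M=\Lambda(s_1).
\]
Thus $\Lambda$ is not decreasing on $(x_0,s_1]$, and $s_1>x_1$.
\end{proof}

\subsection{The three-point regime}

Each source in $(s_1,s_2)$ sends the fraction $r(x)$ of its mass to $g(x)$.
The rest has to fill $\bar\nu$ and $\tilde\nu|_{(t,U(s_1))}$.

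\begin{proposition}[The maps on $(s_1,s_2)$]\label{prop:middle}
One has $M>0$. For each $x\in(s_1,s_2)$ there are unique
$D(x)\in(y_-,g(s_1))$ and $U(x)\in(t,U(s_1))$ such that
\begin{equation}\label{eq:middle}
 \int_{y_-}^{D(x)}y^j\,\bar\nu(\mathrm dy)
 +\int_t^{U(x)}y^j\,\tilde\nu(\mathrm dy)
 =\int_x^{s_2}v^j(1-r)\,m\dd s,\qquad j=0,1.
\end{equation}
The maps $D,U$ are decreasing homeomorphisms onto these intervals, and
$D<v<U$. Formula \eqref{eq:coupling} defines an element of $\M(\mu,\nu)$.
\end{proposition}

\begin{proof}
Let $N=\tilde\nu((t,U(s_1)))>0$ and $w(x)=\int_x^{s_2}(1-r)m$. By
Lemma~\ref{lem:switch} and \eqref{eq:balance}, $w$ is a decreasing
homeomorphism of $(s_1,s_2)$ onto $(0,M+N)$. Define
\[
 \bar\nu((y_-,d(\alpha)))=\alpha,\qquad
 \tilde\nu((t,u(\beta)))=\beta,\qquad \ell(w(x))=v(x),
\]
and form $\Phi$ as in Lemma~\ref{lem:split}. The function $\ell$ is
integrable because $v(1-r)m=xm-g\,n(g)g'$. Equation \eqref{eq:balance} gives
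$\Phi(M,N)=0$. Since $d<g(s_1)<v$, we have $\partial_\alpha\Phi<0$. This gives
\eqref{eq:sides} on the sides $\beta=0$ and $\beta=N$.

By \eqref{eq:Lambda-s2}, $w(x)=T(t)+F_\nu(g(x))-F_\mu(x)$. Hence, if
$\alpha+\beta=w(x)$,
\[
 T(v(x))-T(u(\beta))=\Lambda(x)-\alpha .
\]
The function $T$ is nonincreasing on $\R$ and strictly decreasing near
$u(\beta)$. Therefore $\partial_\beta\Phi=u(\beta)-v(x)$ has the sign of
$\Lambda(x)-\alpha$.

By (H3) and Lemma~\ref{lem:switch}, $\Lambda$ first increases strictly and
then decreases strictly on $(s_1,s_2)$, and $\Lambda(s_1+)\geq M$. Here and
below either phase may be absent. The point $x$ decreases with $\beta$. So,
for each $\alpha\in[0,M]$, the derivative $\partial_\beta\Phi(\alpha,\cdot)$
is first negative and then positive. For $\alpha=0$ it is positive
throughout, because $\Lambda(s_2)\geq0$. Thus $\Phi(0,\beta)>0$ for
$0<\beta\leq N$, and comparison with $\Phi(M,N)=0$ shows that $M>0$. On the
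side $\alpha=M$, the sign pattern and $\Phi(M,0)<0=\Phi(M,N)$ give
\eqref{eq:sides}. Finally, $\Phi(\alpha,0)<0$ for $\alpha>0$, so an interior
zero lies in the positive phase, where $\ell<u$.

Lemma~\ref{lem:split} now provides $D(x)=d(\alpha(w(x)))$ and
$U(x)=u(\beta(w(x)))$. The second line of \eqref{eq:coupling} has mean
$rg+(1-r)v=x$. Its three branches have target measures $\bar\nu$,
$\nu|_{(g(s_1),z)}$ and $\tilde\nu|_{(t,U(s_1))}$. Together with the transport
from $(x_-,s_1)$, they add up to the second measure in
\eqref{eq:first-residual}.
\end{proof}

The two parts of $U$ join to a decreasing homeomorphism of $(x_-,s_2)$ onto
$(t,y_+)$. Since $M>0$, we have $g(s_1)>y_-$. Hence $[s_1,s_2]$ is a compact
subset of $I$, even when $s_1=x_-$.

\section{Optimality}\label{sec:optimality}

Fix a weight $\omega$. We look for affine functions
$\lambda_x(y)=\phi(x)+\theta(x)(y-x)$ and a function $\psi$ for which the gap
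\[
 G_x(y):=c(x,y)-\lambda_x(y)-\psi(y)
\]
is nonnegative and vanishes $\pi^*$-almost surely. For $x$ in
$J_0:=(x_-,s_2]\cup\{s_1\}$ we take
\begin{equation}\label{eq:lambda}
 \lambda_x(y):=\int_x^{s_2}\kappa(s)(y-U(s))\dd s,\qquad
 \theta(x)=\int_x^{s_2}\kappa(s)\dd s,
\end{equation}
with $\kappa$ chosen below. Put $H(x,y):=c(x,y)-\lambda_x(y)$. For fixed $y$,
this function is continuous in $x$, and outside finitely many points
\begin{equation}\label{eq:Hx}
 \partial_xH(x,y)=\dot c(x,y)\1_{\{y<g(x)\}}+\kappa(x)(y-U(x)).
\end{equation}

\subsection{The dual functions}

On $(s_1,s_2)$, set
\begin{equation}\label{eq:kappa}
 \kappa(x):=\frac{\dot c(x,D(x))}{U(x)-D(x)}>0.
\end{equation}
Both $\kappa$ and $\kappa U$ are bounded there. Indeed, $\dot c(x,D)$ is at
most a constant times $1+|D|$, we have $D<g(s_1)<t<U$, the map $D$ is bounded
near $s_1$, and $U$ is bounded near $s_2$. Since $\dot c(x,\cdot)$ is affine
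with slope $-\omega'(x)\geq0$, formula \eqref{eq:Hx} becomes
\begin{equation}\label{eq:Hx-middle}
 \partial_xH(x,y)=(\kappa(x)-\omega'(x))(y-D(x)),
 \qquad s_1<x<s_2,\quad y<g(x).
\end{equation}
Extend $D$ by $D(s_1)=g(s_1)$. For $y_-<y\leq g(s_1)$, the minimum
\[
 \psi_0(y):=\min_{s_1\leq x\leq s_2}H(x,y)
\]
is therefore attained only at $x=D^{-1}(y)$. On this range of $y$, each
$H(x,\cdot)$ is affine with slope $-(\omega+\theta)(x)$. So $\psi_0$ is
concave with a continuous supergradient, and
\begin{equation}\label{eq:psi0}
 \psi_0'(y)=-(\omega+\theta)(D^{-1}(y)).
\end{equation}

If $s_1>x_-$, it remains to define $\kappa$ on $(x_-,s_1]$. For such $x$, let
$\hat x:=D^{-1}(g(x))\in[s_1,s_2)$ be the other source that reaches $g(x)$.
We require
\begin{equation}\label{eq:volterra}
 (U(x)-g(x))\,\kappa(x)
 =g'(x)\left[\omega(\hat x)-\int_x^{\hat x}\kappa(s)\dd s\right].
\end{equation}
The integral over $(s_1,\hat x)$ is already known. Hence \eqref{eq:volterra}
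is a linear first-order differential equation for $\int_x^{s_1}\kappa$ with
continuous coefficients. It determines a unique continuous $\kappa$ on
$(x_-,s_1]$ by quadrature.

\begin{lemma}[Contact and positivity]\label{lem:positive}
For $x_-<x\leq s_1$, one has
\[
 H(x,g(x))=H(\hat x,g(x))=\psi_0(g(x)),\qquad \kappa(x)>0.
\]
On $J_0$, the function $\omega+\theta$ is strictly decreasing, and
$0\leq\theta\leq(\omega+\theta)(s_1)$.
\end{lemma}

\begin{proof}
Let $j(x):=\psi_0(g(x))-H(x,g(x))=\psi_0(g(x))+\lambda_x(g(x))$. Then
$j(s_1)=0$. By \eqref{eq:psi0} and \eqref{eq:volterra},
\[
 j'(x)=g'(x)\bigl[\theta(x)-\theta(\hat x)-\omega(\hat x)\bigr]
       +\kappa(x)(U(x)-g(x))=0 .
\]
This proves the first assertion. Written out, it reads
\begin{equation}\label{eq:contact}
 \int_x^{\hat x}\kappa(s)\bigl(U(s)-g(x)\bigr)\dd s
 =\omega(\hat x)\bigl(g(\hat x)-g(x)\bigr).
\end{equation}

Equation \eqref{eq:volterra} gives $\kappa(s_1)>0$. Suppose that $\kappa$ has
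a zero, and let $x<s_1$ be the largest one. Then $\kappa>0$ on $(x,\hat x)$,
and $\int_x^{\hat x}\kappa=\omega(\hat x)$ by \eqref{eq:volterra}. But
$U(s)>t>g(\hat x)$, so the left side of \eqref{eq:contact} exceeds the right
side. This contradiction proves $\kappa>0$, and hence the monotonicity of
$\omega+\theta$. For $x<s_1$, equation \eqref{eq:volterra} now yields
\[
 \theta(x)<(\omega+\theta)(\hat x)\leq(\omega+\theta)(s_1).
\]
For $x\geq s_1$ the bound is immediate.
\end{proof}

Define
\[
 \psi(y):=\inf_{x\in J_0}H(x,y),\qquad y\in I.
\]
For the remaining sources, put $\lambda_x:=\lambda_{s_2}=0$ if $s_2<x\leq t$,
and $\lambda_x:=\lambda_{U^{-1}(x)}$ if $x>t$. In all cases, $\theta(x)$ is
the slope of $\lambda_x$ and $\phi(x):=\lambda_x(x)$. By
Lemma~\ref{lem:positive}, $\theta$ is bounded.

\subsection{The dual inequality}

\begin{proposition}[The equality set]\label{prop:dual}
The function $\psi$ is finite and Lipschitz, and $G_x(y)\geq0$ on
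$J\times I$. For $x\in J\setminus\{s_1\}$,
\begin{equation}\label{eq:zeros}
 \{y\in I:G_x(y)=0\}=
 \begin{cases}
  \{g(x),U(x)\},&x<s_1,\\
  \{D(x),g(x),U(x)\},&s_1<x<s_2,\\
  [g(x),t],&s_2\leq x\leq t,\\
  \{x\},&x>t.
 \end{cases}
\end{equation}
\end{proposition}

\begin{proof}
We fix $y$ and find all minimizers of $H(\cdot,y)$ on $J_0$. Recall that
$\kappa>0$ and $g\leq z<t<U$ on $(x_-,s_2)$.

\smallskip\noindent\emph{1. Targets $y\geq z$.}
Here $\partial_xH=\kappa(x)(y-U(x))$. For $y>t$, the only minimizer is
$U^{-1}(y)$. For $z\leq y\leq t$, it is $s_2$.

\smallskip\noindent\emph{2. Targets $g(s_1)\leq y<z$.}
For $x<g^{-1}(y)$ the derivative is negative by \eqref{eq:Hx}. For
$x>g^{-1}(y)$ it is positive by \eqref{eq:Hx-middle}, since $D(x)<g(s_1)$.
The only minimizer is $g^{-1}(y)$.

\smallskip\noindent\emph{3. Targets $y<g(s_1)$.}
On $[s_1,s_2]$ the minimum is $\psi_0(y)$, attained only at $D^{-1}(y)$. Let
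$x<s_1$. If $g(x)=y$, then $H(x,y)=\psi_0(y)$ by Lemma~\ref{lem:positive}. If
$g(x)<y$, then $H(\cdot,y)$ decreases strictly from $x$ to $g^{-1}(y)$, so
$H(x,y)>\psi_0(y)$. If $g(x)>y$, then $H(x,\cdot)$ and $H(\hat x,\cdot)$ are
affine on $[y,g(x)]$ and agree at $g(x)$. Thus
\[
 H(x,y)-H(\hat x,y)
 =\bigl[(\omega+\theta)(x)-(\omega+\theta)(\hat x)\bigr](g(x)-y)>0,
\]
and again $H(x,y)>\psi_0(y)$. The minimizers are $D^{-1}(y)$ and, when
$y\in g(J)$, also $g^{-1}(y)$.

These three steps prove \eqref{eq:zeros} for $x\leq s_2$. They also show that
on $(y_-,t]$ the infimum defining $\psi$ can be restricted to $[s_1,s_2]$. On
$[t,y_+)$ it is an infimum of the functions $-\lambda_x$. On both intervals,
$\psi$ is therefore Lipschitz with constant $(\omega+\theta)(s_1)$.

\smallskip\noindent\emph{4. Sources $x>s_2$.}
Let $x'=s_2$ if $x\leq t$, and $x'=U^{-1}(x)$ if $x>t$. Then $x'<x$ and
\[
 G_x(y)=G_{x'}(y)+c(x,y)-c(x',y).
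\]
By \eqref{eq:weight}, the last difference is nonnegative and vanishes exactly
when $y\geq g(x)$. So $G_x\geq0$, and its zeros are the zeros of $G_{x'}$ in
$[g(x),\infty)$. These form $[g(x),t]$ in the first case and
$\{U(x')\}=\{x\}$ in the second.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The coupling was constructed in Proposition~\ref{prop:middle}. For $s_2<x<b$
we have $g(x)\leq D_\rc(x)<U_\rc(x)<t$. Hence \eqref{eq:zeros} shows that
$G=0$ holds $\pi^*$-almost surely.

By \eqref{eq:weight},
$0\leq c(x,y)\leq\omega(s_2)(\max\{x,s_2\}-y)_+$. Thus $c$, $\psi(y)$ and
$\theta(x)(y-x)$ are integrable under every coupling. The identity $G=0$ under
$\pi^*$ then gives $\phi\in L^1(\mu)$. For any $\pi\in\M(\mu,\nu)$,
\[
 \int c\dd\pi=\mu(\phi)+\nu(\psi)+\int G\dd\pi .
\]
Therefore $\pi^*$ is a minimizer, and (iii) holds. Only the branch $D$
contributes to its cost, which gives \eqref{eq:value}.

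Any minimizer $\pi$ is concentrated on $\{G=0\}$. For $x<s_1$ and $x>t$, the
set \eqref{eq:zeros} and the mean determine $\pi_x$. A target
$y\in(g(s_1),z)$ can be reached only from $g^{-1}(y)$. The second marginal
therefore forces $\pi_x(\{g(x)\})=r(x)$ for almost every $x\in(s_1,s_2)$, and
the mean fixes the other two weights. For $x\in(s_2,t)$, the set
\eqref{eq:zeros} lies in $[g(x),\infty)$. Conversely, a coupling with the
properties in (ii) has the same cost as $\pi^*$.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Normal and lognormal laws}

We prove Theorem~\ref{thm:gaussian}, treating the two cases together. In case
(a), put $\varepsilon=0$ and $\xi=x$. In case (b), put $\varepsilon=1$,
$\xi=\log x$ and $k=-\log K$. In Steps 1--4 we assume $k>0$. In the coordinate
$\xi$, the map $g$ is the shift by $-k$, and the densities are
$e^{-\varepsilon\xi/2}m_0(\xi)$ and $e^{-\varepsilon\xi/2}n_0(\xi)$, where
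\[
 m_0(\xi)=\frac{e^{-\varepsilon\sigma_1^2/8}}{\sigma_1\sqrt{2\pi}}
          e^{-\xi^2/(2\sigma_1^2)},\qquad
 n_0(\xi)=\frac{e^{-\varepsilon\sigma_2^2/8}}{\sigma_2\sqrt{2\pi}}
          e^{-\xi^2/(2\sigma_2^2)}.
\]
Write $A:=\sigma_1^{-2}-\sigma_2^{-2}>0$.

\medskip\noindent\emph{1. Conditions \textup{(H1)} and \textup{(H2)}.}
Since $n_0(0)<m_0(0)$, there is $\xi_b>0$ with
\[
 Q(\xi):=\log\frac{n_0(\xi)}{m_0(\xi)}=\frac A2(\xi^2-\xi_b^2).
\]
This is (H1), with $b$ corresponding to $\xi_b$. The function
$h:=n_0-m_0=n_0(1-e^{-Q})$ is strictly log-concave on $(\xi_b,\infty)$. Indeed,
the second derivative of $\log(1-e^{-Q})$ has the sign of
\[
 Q''(1-e^{-Q})-(Q')^2\leq AQ-A^2\xi^2<0.
\]
Next, $\rho:=-\log r$ satisfies
\begin{equation}\label{eq:rho}
 \rho'(\xi)=-A\xi-k/\sigma_2^2,\qquad \rho''=-A.
\end{equation}
So $\{\rho>0\}$ is a bounded interval, which is nonempty because
$\int r\dd\mu=1$ and $r$ is not constant. This is (H2), with $x_0>x_-$.

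\medskip\noindent\emph{2. The derivative of $\Lambda$.}
We work on $\{\rho>0\}$. By \eqref{eq:Lambda}, the point $v(x)$ has coordinate
$\zeta=\xi+\Omega(\rho)$, with $\Omega$ given in the table below. Define
\[
 B(\rho):=-\frac1{\Omega'(\rho)},\qquad
 C(\rho):=\frac{B(\rho)}{e^\rho-1}-\frac\varepsilon2 .
\]
Direct calculation gives
\[
\renewcommand{\arraystretch}{2.2}
\begin{array}{c|ccc}
 &\Omega&B&C\\ \hline
 \text{(a)}&\dfrac k{e^\rho-1}&\dfrac{e^\rho+e^{-\rho}-2}{k}
           &\dfrac{1-e^{-\rho}}k\\
 \text{(b)}&\log\dfrac{1-e^{-\rho-k}}{1-e^{-\rho}}
           &\quad\dfrac{e^{\rho+k}+e^{-\rho}-1-e^k}{e^k-1}\quad
           &\dfrac{e^k-e^{-\rho}}{e^k-1}-\dfrac12
\end{array}
\]
In both cases $B$, $B'$ and $C$ are positive and increasing for $\rho>0$.
With $P(\xi):=\rho'(\xi)/B(\rho(\xi))$, we have $\zeta'=1-P$ and
\begin{equation}\label{eq:Lambda-prime}
 \frac{\mathrm d\Lambda}{\mathrm d\xi}
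 =e^{-\varepsilon\zeta/2}h(\zeta)\1_{\{\zeta>\xi_b\}}(P-1)
  -e^{-\varepsilon\xi/2}m_0(\xi)(1-e^{-\rho}).
\end{equation}
This is negative outside $E:=\{P>1,\ \zeta>\xi_b\}$. On the interval where
$\rho'>0$, the function $\rho$ increases while $\rho'$ and $P$ decrease. Hence
$\{P>1\}$ is an interval. Since $\zeta$ decreases on it, $E$ is an interval
too.

\medskip\noindent\emph{3. Condition \textup{(H3)}.}
On $E$, the derivative \eqref{eq:Lambda-prime} has the sign of
\[
 \Theta:=\log h(\zeta)+\log(P-1)-\log m_0(\xi)
         -\log(1-e^{-\rho})-\frac\varepsilon2\Omega(\rho).
\]
The last two terms together have derivative $-PC$. From \eqref{eq:rho},
\[
 P'=-P^2\left(\frac{AB}{(\rho')^2}+B'\right),\qquad
 (\log m_0)'=-\frac{\xi}{\sigma_1^2}
 =\frac{PB}{A\sigma_1^2}+\frac{k}{A\sigma_1^2\sigma_2^2}.
\]
Consequently,
\begin{equation}\label{eq:monotone}
\begin{split}
 -\frac{\Theta'}{P-1}={}&(\log h)'(\zeta)
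 +\left(\frac P{P-1}\right)^2\left(\frac{AB}{(\rho')^2}+B'\right)\\
 &+\frac P{P-1}\left(C+\frac B{A\sigma_1^2}\right)
 +\frac{k}{A\sigma_1^2\sigma_2^2\,(P-1)} .
\end{split}
\end{equation}
Every term on the right increases with $\xi\in E$. The first does so strictly,
because $\zeta$ decreases and $h$ is strictly log-concave. The others are
products of positive increasing factors. Hence $\Theta$ first increases
strictly and then decreases strictly on $E$, with either phase possibly
absent. It follows that \eqref{eq:Lambda-prime} is positive on an interval,
possibly empty, and negative elsewhere except for at most two zeros. This is
(H3).

\medskip\noindent\emph{4. The constraint is infeasible.}
Since $r>1$ on $(x_-,x_0)$, we have $F_\nu(g(x_0))>F_\mu(x_0)$. Every coupling
thus gives positive probability to $\{X>x_0,\ Y\leq g(x_0)\}$, where
$Y<g(X)$. So the second alternative of Theorem~\ref{thm:main} holds.
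Lemma~\ref{lem:switch} gives $s_1\geq x_0>x_-$.

\medskip\noindent\emph{5. The remaining strikes.}
In case (a), the map $(x,y)\mapsto(-x,-y)$ preserves $\M(\mu,\nu)$, and
\[
 \E[(X-k-Y)_+]=-k+\E\bigl[((-X)+k-(-Y))_+\bigr].
\]
In case (b) we use the change of numeraire of \cite{CampiLaachirMartini}. Let
$\pi^\sharp$ be the law of $(1/X,1/Y)$ under $Y\dd\pi$. Its marginals are again
$\mu,\nu$, because this tilt changes the means of $\log X$ and $\log Y$ to
$\sigma_1^2/2$ and $\sigma_2^2/2$. It is a martingale coupling, since
$\E^\pi[Yf(X)(1/Y-1/X)]=0$ for bounded $f$. Hence $\pi\mapsto\pi^\sharp$ is an
involution of $\M(\mu,\nu)$. Moreover,
\begin{align*}
 \E^\pi[X^{-\gamma}(KX-Y)_+]-(K-1)\E[X^{1-\gamma}]
 &=\E^\pi[X^{-\gamma}(Y-KX)_+]\\
 &=K\,\E^{\pi^\sharp}[X^{-(1-\gamma)}(X/K-Y)_+].
\end{align*}
These identities prove \eqref{eq:symmetry} and the description of the
minimizers. \qed

\subsection{Two uniform laws}

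For the marginals of \cite{BZ}, the constraint $Y\geq X-k$ is feasible exactly
when $k\geq1$. Below this threshold the construction can be carried out in
closed form.

\begin{proposition}\label{prop:uniform}
Let $\mu=\Unif[-1,1]$, $\nu=\Unif[-2,2]$ and $0<k<1$. Then
\[
 \min_{\M(\mu,\nu)}\E[(X-k-Y)_+]
 =\frac{(1-k)(3-k)}4
  -\frac{3+k^2}{2\sqrt3}\arctan\frac{\sqrt3\,(1-k)}{3+k}.
\]
\end{proposition}

\begin{proof}
Here $(a,b)=(-1,1)$, $r=1/2$ and $v(x)=x+k$, so (H1)--(H3) hold. The
right-curtain maps are $D_\rc(x)=(3x-1)/2$ and $U_\rc(x)=(3-x)/2$. Thus
$s_2=1-2k$ and $t=1+k$. Since $p(-1+)=3/(3+k)>r$, we have $s_1=-1$. Take $v$
as the variable, so that $|v|<1-k$. Equations \eqref{eq:middle} become
$D+U=-v$ and $D^2+U^2=6+2k^2-v^2$. Hence
\[
 D=\frac{-v-R}2,\qquad U=\frac{-v+R}2,\qquad R:=\sqrt{12+4k^2-3v^2}.
\]
After the odd term is dropped, \eqref{eq:value} equals
\[
 \frac14\int_{k-1}^{1-k}\left(\frac{R^2-9v^2}{4R}-k\right)\dd v .
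\]
To evaluate it, use $(R^2-9v^2)/R=2(vR)'-(12+4k^2)/R$ and the value $R=3+k$ at
both endpoints.
\end{proof}

As $k\downarrow0$, the maps tend to those of
\cite[Example~3.1]{HobsonKlimmek}.

\section{Conclusion}\label{sec:conclusion}

Under (H1)--(H3), the lowest price of a forward-start put is zero or is given
by \eqref{eq:value}. For normal and lognormal marginals,
Theorem~\ref{thm:gaussian} covers every strike away from the money.
Table~\ref{tab:regimes} describes the minimizers when the price is positive.

\begin{table}[ht]
\centering
\caption{The minimizers under (H1)--(H3) when $Y\geq g(X)$ is infeasible.}
\label{tab:regimes}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{@{}llll@{}}
\toprule
Sources & Targets & Conditional law & Hedge $\theta(x)$\\
\midrule
$x<s_1$ & $g(x),\ U(x)$ & unique & from \eqref{eq:volterra}\\
$s_1<x<s_2$ & $D(x),\ g(x),\ U(x)$ & unique & from \eqref{eq:kappa}\\
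$s_2<x<t$ & within $[g(x),t]$ & any feasible choice & $0$\\
$x>t$ & $x$ & unique & $\theta(U^{-1}(x))$\\
\bottomrule
\end{tabular}
\end{table}

The minimizers do not depend on the weight, but they do depend on the strike.
In the normal and lognormal cases with $g(x)<x$, the lowest sources have
$g(x)$ as their only lower target. So no martingale model attains the bound at
two different such strikes.

\begin{remark}[Other marginals]
Conditions (H2) and (H3) are used only in the construction, where they
guarantee a single switch from two branches to three.
Section~\ref{sec:optimality} uses only the resulting shape of the coupling. At
the money the dispersion assumption alone suffices \cite{HobsonKlimmek}. We do
not claim this for $g(x)<x$: without (H2) and (H3), nothing in our argument
prevents the weight at $D(x)$ from becoming negative. For a given pair of
smiles, the two conditions have to be checked through the functions $r$ and
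$\Lambda$. The upper price bound is not treated here.
\end{remark}

\end{document}
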